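\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}[1]{\|#1\|_{TV}}
\newcommand{\KR}[1]{\|#1\|_{KR}}
\newcommand{\Nall}{N_{\rm all}}
\newcommand{\None}{N_{\rm one}}
\newcommand{\Nmean}{N_{\rm mean}}

\begin{document}

\begin{center}
{\Large\bf Oracle Complexity Bounds for Log-Concave Sampling\\[4pt]
via a Single Coordinate}\\[8pt]
(Claude. Autonomous unpublished manuscript.)
\end{center}

\begin{abstract}
Diffusion limits of Markov chain Monte Carlo (MCMC) algorithms control one
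coordinate in a weak metric, whereas complexity theory asks for the whole
vector in total variation. We prove that, over the class of all smooth
strongly log-concave targets, these two problems have equivalent oracle
complexity. An algorithm which samples one coordinate using $m$ density and
gradient evaluations, in dimension of order $d^2$, yields a total variation
sampler in dimension $d$ using the same $m$ evaluations. With a
polylogarithmic overhead, dimension $d$ times logarithmic factors is enough.
Here the accuracy and condition number are fixed, the reduction halves the
condition number, evaluations have arbitrarily fine but finite precision, and
other computation is not counted. Even estimating the mean of one coordinate
in dimension $D$ to within $D^{1/2-\delta}$ is as hard as total variation
sampling in a polynomially smaller dimension. For algorithms started in
stationarity, we prove separately that refreshing one coordinate to a small
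fixed accuracy needs at least $(\frac18-o(1))\log d/\log\log d$ evaluations
at condition number $4$.
\end{abstract}

\section{Introduction}

There are two common ways to say that a high-dimensional sampler has
converged. In statistics one usually watches a few coordinates, and asks that
their distributions be about right. In computer science one asks that the law
of the entire vector be close to the target in total variation. The first
requirement looks far weaker than the second. This paper asks whether it is
any cheaper to meet.

The first notion is the one delivered by diffusion limits (Roberts et al.,
1997; Roberts and Rosenthal, 1998). Roberts and Rosenthal (2016) turned these
limits into complexity bounds on product targets: $O(d)$ iterations for
Random-Walk Metropolis (RWM), and $O(d^{1/3})$ for the Metropolis-Adjusted
Langevin Algorithm (MALA). Their bounds concern one coordinate, in a metric
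for weak convergence, averaged over a stationary start. More recently, Chen
et al.\ (2024) showed that single coordinates can be very cheap. On Gaussian
and suitably sparse targets, the unadjusted Langevin algorithm gets each
coordinate right in a number of steps which is polylogarithmic in $d$. They
call this ``delocalization of bias'', and they show that it fails for that
algorithm on some other targets. Their counterexample does not exclude a
better algorithm.

The second notion has been studied both for particular chains (e.g.\ Wu et
al., 2022; Andrieu et al., 2024) and for arbitrary algorithms. At fixed
condition number, Chewi et al.\ (2024) proved that order $\log d$ gradient
evaluations are necessary. Recent preprints raise this lower bound to
$\exp(c\log^{1/3}d)$ (Zhou and Suzuki, 2026), and give an upper bound of
$d^{o(1)}$ (OpenAI, 2026). These lower bounds do not by themselves concern one
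coordinate. Indeed, that of Chewi et al.\ is proved on Gaussian targets, where
one coordinate can be sampled at a cost independent of $d$. The standard
passages from marginals to joint laws do not help either. Sequential
conditioning (Jerrum et al., 1986) solves $d$ marginal problems per sample,
and stochastic localization (Eldan, 2013; El Alaoui et al., 2022) uses all $d$
coordinates of the mean.

In this paper we show that, over the class of all smooth strongly log-concave
targets, the two notions lead to equivalent oracle complexities. A
one-coordinate algorithm can be converted into a total variation sampler with
\emph{no} increase in the number of evaluations, at the price of a polynomial
change in dimension and a factor $2$ in condition number
(Theorem~\ref{main}). A very crude estimate of one mean is already enough, up
to a constant factor at fixed accuracy (Theorem~\ref{meanthm}). The change in
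dimension can be made logarithmic, with a polylogarithmic overhead at fixed
condition number (Theorem~\ref{samedim}). These reductions are for
finite-precision oracles, and they are not computationally explicit. They
transfer the lower bounds above to a single coordinate
(Corollary~\ref{lower}). For a stationary start we do not obtain an
equivalence, but we do prove that no algorithm has dimension-free cost over
this class in the sense of Roberts and Rosenthal (Theorem~\ref{stat}).

The idea is to ignore the output of the one-coordinate algorithm, and to look
instead at \emph{where it evaluates the target}. A gentle bump placed on the
typical set of the other coordinates moves the first coordinate a long way. So
a correct algorithm must visit that typical set, and a sample is in effect
hidden among its evaluation points. To find it, we run the algorithm on a
product of many targets, all but one of which we chose ourselves, and let the
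known factors tell us which point to keep.

Several ingredients are borrowed. Bump functions are the classical source of
lower bounds for integration (Bakhvalov, 1959). Hiding one instance among
independent simulated ones is the direct-sum method (e.g.\ Bar-Yossef et al.,
2004). Our selection rule is the exponential mechanism of McSherry and Talwar
(2007), used for its stability as in Bassily et al.\ (2016). The passage from
average case to worst case is the minimax principle (Yao, 1977).

\section{Assumptions and Main Results}

For $\kappa\ge1$, let $\V(d,\kappa)$ be the set of $C^2$ functions
$V:\IR^d\to\IR$ with
$$
V(0)=0,\qquad \nabla V(0)=0,\qquad I\preceq\nabla^2V\preceq\kappa I .
$$
Write $\pi_V$ for the distribution with density proportional to $e^{-V}$,
$\pi_{V,1}$ for its first marginal, and $\mu_V$ for the mean of $\pi_{V,1}$.
We use the distances
$$
\TV{\nu-\nu'}=\sup_B|\nu(B)-\nu'(B)|,\qquad
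\KR{\nu-\nu'}=\sup_f|\nu(f)-\nu'(f)| ,
$$
where $f$ ranges over $1$-Lipschitz functions with $|f|\le1$. The second is
the Kantorovich--Rubinstein distance used by Roberts and Rosenthal (2016). We
write $\gamma_\sigma=N(0,\sigma^2I)$. The letters $C$ and $c$ denote positive
absolute constants, which may change from line to line.

An algorithm learns about $V$ by calling an oracle. It draws a random seed,
and then chooses each evaluation point, and finally its output, as a Borel
function of the seed and the earlier answers. Its cost is the largest number
of calls it can make. It need not be a Markov chain, and no other computation
is counted.

For $\tau>0$, a \emph{$\tau$-oracle} for $V$ is any Borel map
$O:\IR^d\to\IR^{1+d}$ with
$$
|O(x)-(V(x),\nabla V(x))|\le\tau\qquad\hbox{whenever }|x|\le1/\tau .
$$
An algorithm \emph{solves} a problem on $\V(d,\kappa)$ if there is $\tau>0$
such that it meets the required guarantee for every $V\in\V(d,\kappa)$ and
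every $\tau$-oracle for $V$. The tolerance $\tau$ may depend on the parameters
in any way at all, so precision is finite but free. Lower bounds proved for
exact oracles hold a fortiori in this model. A \emph{density-only} oracle is
defined in the same way, with the gradient omitted.

We compare the least numbers of calls needed to solve three problems on
$\V(d,\kappa)$:
\begin{itemize}
\item $\Nall(d,\kappa,\epsilon)$: output $Y\in\IR^d$ with
$\TV{\Law(Y)-\pi_V}\le\epsilon$.
\item $\None(d,\kappa,\epsilon)$: output $\xi\in\IR$ with
$\KR{\Law(\xi)-\pi_{V,1}}\le\epsilon$.
\item $\Nmean(d,\kappa,r)$: output $\xi\in\IR$ with
$\Prob(|\xi-\mu_V|>r)\le1/4$.
\end{itemize}
The next three theorems hold for all $d\ge1$, $\kappa\ge1$ and
$0<\epsilon<1/2$. Our main result is the following.

\begin{theorem}\label{main}
If $D\ge C\kappa d^2\epsilon^{-5}$, then
$$
\Nall(d,\kappa,2\epsilon)\ \le\ \None(D,2\kappa,\epsilon)\ \le\
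\Nall(D,2\kappa,\epsilon/2).
$$
The same holds for density-only oracles.
\end{theorem}

The second inequality is trivial, since the KR distance is at most twice the
total variation distance. The first uses very little about the one-coordinate
algorithm. It is enough that it finds roughly where the coordinate lies.

\begin{theorem}\label{meanthm}
If $r\ge1$ and $D\ge C\kappa d^2r^2\epsilon^{-4}$, then
$$
\Nall(d,\kappa,\epsilon)\ \le\ \lceil\log_2(4/\epsilon)\rceil\,
\Nmean(D,2\kappa,r).
$$
The same holds for density-only oracles.
\end{theorem}

Since $|\mu_V|\le\sqrt D$ on $\V(D,2\kappa)$, the error $r=\sqrt D$ needs no
calls at all. By Theorem~\ref{meanthm}, any polynomial improvement
$r=D^{1/2-\delta}$ already gives a total variation sampler in dimension of
order $D^\delta$, for fixed $\kappa$ and $\epsilon$.

For bounds which grow like a power of the dimension, squaring $d$ is too
costly. It can be avoided.

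\begin{theorem}\label{samedim}
Let $m=\None(D,2\kappa,1/4)$ and $L=\log(2\kappa d/\epsilon)$. If
$D\ge C\,d\,L^2\epsilon^{-2}\log(L(m+2))$, then
$$
\Nall(d,\kappa,\epsilon)\ \le\ CL^2\,(m+\sqrt\kappa\,).
$$
For density-only oracles, the same holds with $d\sqrt\kappa$ in place of
$\sqrt\kappa$.
\end{theorem}

\section{Application to MCMC}

Suppose that a gradient-based algorithm gets one coordinate right to KR
accuracy $1/4$ in $O(d^\alpha)$ calls, on all of $\V(d,2\kappa)$. By
Theorem~\ref{samedim}, for fixed $\kappa$ and $\epsilon$, some algorithm then
samples the whole vector on $\V(d,\kappa)$ in $O(d^\alpha)$ calls, up to
logarithmic factors. So asking only for one coordinate in a weak metric cannot
lower the best exponent.

This is a statement about the problem. It does not say that the original chain
mixes in total variation. Nor does it apply to a bound which is known only on
product targets, since our proof perturbs a product.

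In the other direction, the theorems give lower bounds. We use the following
two results, for exact density and gradient oracles and all large $d$.
\begin{enumerate}
\item[(A)] (Chewi et al., 2024; Theorem 3 of the arXiv version.) There are
constants $\kappa_0$ and $\epsilon_1>0$ such that, for each fixed
$\kappa\ge\kappa_0$, sampling centred Gaussians of condition number $\kappa$
to total variation accuracy $\epsilon_1$ needs at least
$c\sqrt\kappa\log d$ calls.
\item[(B)] (Zhou and Suzuki, 2026; preprint.) Sampling strongly log-concave
targets of condition number $2$ to accuracy $1/10$ needs at least
$\exp(c\log^{1/3}d)$ calls.
\end{enumerate}
They are used only in the next corollary, as lower bounds on
$\Nall(d,\kappa,\epsilon_1)$ and $\Nall(d,2,1/20)$.

\begin{corollary}\label{lower}
Fix $0<\delta<1/2$ and $\kappa\ge\kappa_0$. For all large $D$, result {\rm(A)}
gives
$$
\None(D,2\kappa,1/4)\ \ge\ \Nmean(D,2\kappa,D^{1/2-\delta})\ \ge\
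c\,\delta\sqrt\kappa\,\log D ,
$$
and result {\rm(B)} gives
$$
\None(D,4,1/4)\ \ge\ \Nmean(D,4,D^{1/2-\delta})\ \ge\
\exp\big(c(\delta\log D)^{1/3}\big).
$$
\end{corollary}

\begin{proof}
The left inequalities follow from Lemma~\ref{facts}(d) below, with $r=5$. For
the right ones, apply Theorem~\ref{meanthm} with $r=D^{1/2-\delta}$,
$d=\lfloor D^{\delta/2}\rfloor$ and $\epsilon=\min(\epsilon_1,1/20)$.
\end{proof}

Thus, given (B), no finite-precision algorithm, adjusted or unadjusted,
extends the polylogarithmic cost found by Chen et al.\ (2024) to all
well-conditioned targets. Some further structure, such as sparsity, is
necessary.

The criterion of Roberts and Rosenthal (2016) is more generous than $\None$,
because the algorithm is handed an exact sample $X_0\sim\pi_V$. Its task is
only to produce a fresh value of one coordinate. The proof of
Theorem~\ref{main} does not apply here, since $X_0$ is already typical.
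Nevertheless the cost must grow with the dimension, even with exact oracles.

\begin{theorem}\label{stat}
There is $\epsilon_0>0$ with the following property. Suppose an algorithm is
given $X_0$, makes at most $m$ calls to the exact oracle $(V,\nabla V)$, and
returns $\xi\in\IR$ such that
$$
\E_{X_0\sim\pi_V}\KR{\Law(\xi\mid X_0)-\pi_{V,1}}\ \le\ \epsilon_0
\qquad\hbox{for all }V\in\V(d,4).
$$
Then $m\ge(\frac18-o(1))\log d/\log\log d$ as $d\to\infty$.
\end{theorem}

The algorithm in Theorem~\ref{stat} need not preserve $\pi_V$. We do not know
whether the bound is sharp, or whether this criterion is equivalent to total
variation sampling from a warm start.

\section{Proof of Theorems \ref{main} and \ref{meanthm}}

We begin with some elementary facts.

\begin{lemma}\label{facts}
Let $V\in\V(d,\kappa)$ and $X\sim\pi_V$.
\begin{enumerate}
\item[(a)] ${\rm Var}(v\cdot X)\le|v|^2$ for all $v$, and $\E|X|^2\le d$.
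\item[(b)] $\TV{\pi_V*\gamma_\sigma-\pi_V}\le\sigma\sqrt{\kappa d}/2$.
\item[(c)] $\log(\Nall(d,\kappa,\epsilon)+1)\le C\kappa d/\epsilon$ for
$0<\epsilon<1$, for either kind of oracle.
\item[(d)] If $\KR{\Law(\xi)-\pi_{V,1}}\le\epsilon$ and $r>2$, then
$\Prob(|\xi-\mu_V|>r)\le\epsilon/2+(r-2)^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is the Brascamp--Lieb inequality. For the second,
$\E|X|^2\le\E[X\cdot\nabla V(X)]=d$.

(b) Since $\E\nabla V(X)=0$, the relative entropy of $\Law(X+z)$ with respect
to $\pi_V$ is $\E[V(X+z)-V(X)]\le\kappa|z|^2/2$. By Pinsker's inequality their
total variation distance is at most $\sqrt\kappa|z|/2$. Now average over
$z\sim\gamma_\sigma$.

(c) Propose $x\sim\gamma_1$ and accept it with probability
$\exp(|x|^2/2-V(x))$. Each trial succeeds with probability at least
$\kappa^{-d/2}$, so $\lceil\kappa^{d/2}\log(2/\epsilon)\rceil$ trials give
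error at most $\epsilon/2$. For small enough $\tau$, using a $\tau$-oracle
adds at most $\epsilon/2$.

(d) Let $f(t)=\min(1,\max(-1,|t-\mu_V|-r+1))$. Then
$\E f(\xi)\ge2\,\Prob(|\xi-\mu_V|>r)-1$, while
$\pi_{V,1}(f)\le2(r-2)^{-2}-1$ by (a) and Chebyshev's inequality.
\end{proof}

Theorems \ref{main}, \ref{meanthm} and \ref{samedim} all come from the next
proposition. Its proof is the same for both kinds of oracle.

\begin{proposition}\label{core}
Let $r\ge1$, $0<p<1/2$ and $\sigma,\eta\in(0,1]$, and let $s\ge1$ be an
integer. Suppose an algorithm $\A$ makes $m$ calls and returns $\xi$ with
$\Prob(|\xi-\mu_W|>r)\le p$, for every $W\in\V(D,2\kappa)$ and every
$\tau$-oracle for $W$. Suppose also that
\begin{equation}\label{Kcond}
K:=\Big\lfloor\frac{D-1}{d}\Big\rfloor\ \ge\
\frac{C}{\eta^2}\Big(\frac{r^2}{\sigma^2}+\log(sm+1)\Big).
\end{equation}
Then there are $\rho>0$ and an algorithm making $sm$ calls whose output $Y$
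satisfies
$$
\TV{\Law(Y)-\pi_V*\gamma_\sigma}\ \le\ (2p)^s+6\eta
$$
for every $V\in\V(d,\kappa)$ and every $\rho$-oracle for $V$.
\end{proposition}

Rescaling $\IR^d$ by $\sqrt{3/2}$ changes $\sigma$ only by a constant factor.
So it suffices to prove the proposition with $\V(d,\kappa)$ replaced by the
class $\V'$ whose Hessians lie between $\frac32I$ and $\frac32\kappa I$. This
leaves room for a perturbation. We write points of $\IR^D$ as $(x,y)$, with
$x\in\IR$ and $y\in\IR^{D-1}$.

We first show that $\A$ must look inside every wide bump of large probability.

\begin{lemma}\label{bump}
Let $W_0(x,y)=\frac34x^2+U(y)$, where $U$ is $C^2$, $U(0)=0$,
$\nabla U(0)=0$ and $\frac32I\preceq\nabla^2U\preceq\frac32\kappa I$. Let
$w\ge33r$, and let $b:\IR^{D-1}\to[0,1]$ be $C^2$ with
$$
b(0)=0,\qquad|\nabla b|\le1/w,\qquad\|\nabla^2b\|\le1/w^2,\qquad
\pi_U(b=1)\ge1/2 .
$$
Run $\A$ on any $\tau$-oracle for $W_0$. Then with probability at least
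$1-2p$, it makes a call at a point $(x,y)$ with $b(y)>0$.
\end{lemma}

\begin{proof}
Let
$$
W_1(x,y)=W_0(x,y)-\tfrac14w^2\sin(x/w)\,b(y).
$$
Each of the four blocks of the Hessian of the added term has norm at most
$1/4$, so that Hessian has norm at most $1/2$. Wherever $b(y)=0$ we also have
$\nabla b(y)=0$, so there $W_1$ and $W_0$ have the same value and gradient.
This applies in particular at the origin. Hence
$W_0,W_1\in\V(D,2\kappa)$.

Clearly $\mu_{W_0}=0$. Under $\pi_{W_1}$, the identity
$\E[\partial_xW_1\mid y]=0$ reads
$$
\E[x\mid y]=\frac w6\,b(y)\,\E[\cos(x/w)\mid y].
$$
Thus $|\E[x\mid y]|\le w/6$. Also ${\rm Var}(x\mid y)\le1$ by Brascamp--Lieb,
and so
$$
\E[\cos(x/w)\mid y]\ \ge\ 1-\tfrac12\big(\tfrac1{36}+w^{-2}\big)\ \ge\
\tfrac34 .
$$
The density of the $y$-marginal of $\pi_{W_1}$ with respect to $\pi_U$ is
proportional to
$$
\int e^{-3x^2/4}\cosh\big(\tfrac14w^2\sin(x/w)\,b(y)\big)\,dx ,
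$$
which is largest where $b(y)=1$. Hence $\pi_{W_1}(b=1)\ge1/2$, and
$\mu_{W_1}\ge w/16>2r$.

Add $(W_1-W_0,\nabla W_1-\nabla W_0)$ to the given oracle. This produces a
$\tau$-oracle for $W_1$. Run $\A$ on both oracles with the same seed. If the
run on $W_0$ makes no call with $b>0$, then the two runs coincide. Their
common output cannot be within $r$ of both means, so one of the runs fails.
This has probability at most $2p$.
\end{proof}

We apply this to a product. Write $y=(y_1,\ldots,y_K,y')$, where
$y_i\in\IR^d$ and $y'$ holds any remaining coordinates. Given
$V_1,\ldots,V_K\in\V'$ and Borel test functions $u_i:\IR^d\to[0,1]$, put
\begin{equation}\label{prod}
U(y)=\sum_{i=1}^KV_i(y_i)+\tfrac34|y'|^2,\qquad
S(y)=\frac1K\sum_{i=1}^Kf_i(y_i),
\end{equation}
where, with $Z\sim\gamma_1$,
$$
f_i(z)=\E\,u_i(z+\sigma Z)-(\pi_{V_i}*\gamma_\sigma)(u_i).
$$
Each $f_i$ has mean zero under $\pi_{V_i}$, and takes its values in an
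interval of length $1$. Fix once and for all a smooth $\phi:\IR\to[0,1]$ which
equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $M=sm$.

\begin{lemma}\label{list}
Run $\A$ independently $s$ times on a $\tau$-oracle for
$W_0=\frac34x^2+U(y)$, with $U$ as in \eqref{prod}. Let $y^1,\ldots,y^M$ be
the $y$-parts of its evaluation points, and let $y^0=0$. Then
$$
\E\min_{0\le j\le M}S(y^j)\ \le\ 2\eta+(2p)^s .
$$
\end{lemma}

\begin{proof}
If $S(0)<2\eta$ there is nothing to prove. Otherwise $b=\phi(S/\eta)$ has
$b(0)=0$. Under $\pi_U$ the function $S$ has mean $0$ and variance at most
$1/(4K)$, so $\pi_U(b=1)\ge1/2$ by \eqref{Kcond}.

For a unit vector $v$, differentiating the Gaussian density gives
$$
\partial_vf_i(z)=\sigma^{-1}\E[u_i(z+\sigma Z)\,v\cdot Z],\qquad
\partial_v^2f_i(z)=\sigma^{-2}\E[u_i(z+\sigma Z)((v\cdot Z)^2-1)].
$$
So $|\nabla f_i|\le1/\sigma$ and $\|\nabla^2f_i\|\le2/\sigma^2$. The $f_i$
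depend on disjoint blocks of coordinates, and therefore
$$
|\nabla S|\le\frac1{\sigma\sqrt K},\qquad
\|\nabla^2S\|\le\frac2{\sigma^2K}.
$$
Thus $b$ satisfies the derivative bounds of Lemma~\ref{bump} with
$w=c\,\eta\sigma\sqrt K$. This is at least $33r$ if the constant in
\eqref{Kcond} is large enough. Hence, with probability at least $1-(2p)^s$,
some $y^j$ has $b(y^j)>0$, and so $S(y^j)<2\eta$. Since $S\le1$ always, the
result follows.
\end{proof}

Next we reduce to finitely many oracles. This is the only place where finite
precision is needed. Let $0<\rho\le\tau/(3K)$. On the ball of radius $1/\rho$,
the maps $(V,\nabla V)$ with $V\in\V'$ are uniformly bounded and
equicontinuous. So there are a finite subset $G$ of that ball, and a Borel
rounding map $z\mapsto[z]$ from $\IR^d$ to $G$, which changes $(V,\nabla V)$
by at most $\rho$ on the ball, for all $V\in\V'$.

Given a $\rho$-oracle for $V$, round its values on $G$ to a fixed lattice,
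with error at most $\rho$. Call the resulting function $\omega$ on $G$ a
\emph{table} for $V$. One entry of the table costs one call. The map
$z\mapsto\omega([z])$ is within $3\rho$ of $(V,\nabla V)$ on the ball.

The set $\Omega$ of tables which can arise is finite. For each
$\omega\in\Omega$, fix one $V_\omega\in\V'$ for which $\omega$ is a table. If
$\omega$ is also a table for $V$, then $|V-V_\omega|\le6\rho$ on the ball. By
the uniform moment bound in Lemma~\ref{facts}(a), we may therefore take $\rho$
so small that always
\begin{equation}\label{rep}
\TV{\pi_V-\pi_{V_\omega}}\le\eta .
\end{equation}
Finally, since $3K\rho\le\tau$, any $K$ tables $\omega_1,\ldots,\omega_K$
combine into a $\tau$-oracle for the potential $W_0$ built from
$V_{\omega_1},\ldots,V_{\omega_K}$. One call to it reads one entry of each
table.

We now pick the right point from the list, when the table is random with a
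known law.

\begin{lemma}\label{plant}
Let $\lambda$ be a probability distribution on $\Omega$, and let
$u_\omega:\IR^d\to[0,1]$ be Borel for each $\omega\in\Omega$. There is an
algorithm which reads $M$ entries of an unknown table $\omega$, ends by adding
independent $\gamma_\sigma$ noise, and whose output law $\nu_\omega$ satisfies
$$
\sum_{\omega}\lambda_\omega\big[\nu_\omega(u_\omega)
-(\pi_{V_\omega}*\gamma_\sigma)(u_\omega)\big]\ \le\ (2p)^s+4\eta .
$$
\end{lemma}

\begin{proof}
The algorithm chooses $I$ uniformly from $\{1,\ldots,K\}$. It takes $\omega_I$
to be the unknown table, and draws the other $\omega_i$ independently from
$\lambda$. Define $f_i$ and $S$ from $V_i=V_{\omega_i}$ and
$u_i=u_{\omega_i}$. The algorithm runs $\A$ on the combined oracle $s$ times,
which reads $M$ entries of the unknown table, and obtains
$y^0,\ldots,y^M$. It then chooses $J=j$ with probability $q^{(I)}_j$, where
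$$
q^{(i)}_j\ \propto\ \exp\Big(-\eta\sum_{k\ne i}f_k(y^j_k)\Big),
\qquad0\le j\le M .
$$
This needs no further calls, because it involves only the tables which the
algorithm drew itself. The output is $y^J_I+\sigma Z$.

Now let the unknown table have law $\lambda$. Then
$\omega_1,\ldots,\omega_K$ are i.i.d., and $I$ is independent of them and of
the list. So the sum in the statement equals
\begin{equation}\label{payoff}
\E f_I(y_I^J)=\E\,\frac1K\sum_{i=1}^K\sum_{j=0}^Mq_j^{(i)}f_i(y_i^j).
\end{equation}
Let $q_j\propto\exp(-\eta KS(y^j))$. Since $f_i$ varies by at most $1$, we
have $q^{(i)}_j\ge e^{-\eta}q_j$. So $q^{(i)}$ and $q$ are within $\eta$ in
total variation, and \eqref{payoff} is at most
$\eta+\E\sum_jq_jS(y^j)$.

The entropy of $q$ is at most $\log(M+1)$, and it equals
$$
\eta K\sum_jq_jS(y^j)+\log\sum_je^{-\eta KS(y^j)}\ \ge\
\eta K\Big(\sum_jq_jS(y^j)-\min_jS(y^j)\Big).
$$
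By \eqref{Kcond}, it follows that $\sum_jq_jS(y^j)\le\min_jS(y^j)+\eta$.
Applying Lemma~\ref{list} conditionally on the tables completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{core}]
Let $v=(2p)^s+5\eta$. Consider all algorithms which read $M$ entries of a
table and end by adding independent $\gamma_\sigma$ noise. Each gives a vector
$\Delta=(\Delta_\omega)_{\omega\in\Omega}$, where $\Delta_\omega$ is the
density of $\nu_\omega-\pi_{V_\omega}*\gamma_\sigma$. Since we may choose
between two algorithms at random, these vectors form a convex subset
$\mathcal C$ of $L^1(\IR^d)^\Omega$. Give this space the norm
$\max_\omega\|\Delta_\omega\|_1$.

Suppose that $\mathcal C$ misses the open ball of radius $2v$ about $0$. By
the Hahn--Banach theorem, there are $g_\omega\in L^\infty$ with
$\sum_\omega\|g_\omega\|_\infty=1$ and
$\sum_\omega\int g_\omega\Delta_\omega\ge2v$ for all $\Delta\in\mathcal C$.
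Put $\lambda_\omega=\|g_\omega\|_\infty$, and let $u_\omega$ be a
$[0,1]$-valued Borel version of $\frac12(1+g_\omega/\lambda_\omega)$, with
$u_\omega=0$ if $\lambda_\omega=0$. Since $\int\Delta_\omega=0$, we get
$\sum_\omega\lambda_\omega\int u_\omega\Delta_\omega\ge v$ for all
$\Delta\in\mathcal C$. This contradicts Lemma~\ref{plant}.

Hence a single algorithm has
$\TV{\nu_\omega-\pi_{V_\omega}*\gamma_\sigma}<v$ for every $\omega$. Together
with \eqref{rep}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{meanthm}]
Take $\sigma=\epsilon/\sqrt{\kappa d}$ and $\eta=\epsilon/24$. By
Lemma~\ref{facts}(b), the sampler of Proposition~\ref{core} is then within
$(2p)^s+3\epsilon/4$ of $\pi_V$.

For Theorem~\ref{main}, let $m=\None(D,2\kappa,\epsilon)$, $s=1$ and
$r=2+\sqrt{8/\epsilon}$. By Lemma~\ref{facts}(d) we may take $p=5\epsilon/8$,
and the error is at most $2\epsilon$. For Theorem~\ref{meanthm}, let
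$m=\Nmean(D,2\kappa,r)$, $p=1/4$ and $s=\lceil\log_2(4/\epsilon)\rceil$. Then
the error is at most $\epsilon$.

It remains to check \eqref{Kcond}. In both cases we may assume that
$sm<\Nall(d,\kappa,\epsilon)$, as otherwise there is nothing to prove. Then
$\log(sm+1)\le C\kappa d/\epsilon$ by Lemma~\ref{facts}(c). So \eqref{Kcond}
holds once $D\ge C\kappa d^2r^2\epsilon^{-4}$. This is the assumption of
Theorem~\ref{meanthm}, and in Theorem~\ref{main} we have
$r^2\le C/\epsilon$.
\end{proof}

\begin{remark}
If $\A$ is correct only for exact oracles, the proof still gives an
average-case sampler. Let $\lambda$ be any Borel prior on $\V'$, for the
topology of local uniform convergence. Use the potentials themselves in place
of tables, and apply the separation argument in
$L^1(\lambda\otimes dz)$. This gives an algorithm with $sm$ exact calls whose
total variation error, averaged over $V\sim\lambda$, obeys the bound of
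Proposition~\ref{core}. So a lower bound which is proved by exhibiting a hard
prior transfers to one coordinate for exact oracles too.
\end{remark}

\section{Proof of Theorem \ref{samedim}}

The extra factor $d$ in the dimension above came from taking $\sigma$ small.
We now take $\sigma=1$, and remove the noise in stages by a discrete form of
stochastic localization (Eldan, 2013; El Alaoui et al., 2022).

Let $\ell$ be the least integer with $2^{\ell-1}\ge\kappa d/\epsilon^2$. Put
$\eta=\epsilon/(32\ell)$ and $s=\lceil\log_2(1/\eta)\rceil$, so that
$\ell,s\le CL$. By Lemma~\ref{facts}(d), Proposition~\ref{core} applies with
$r=5$, $p=1/4$ and $\sigma=1$; condition \eqref{Kcond} follows from the
assumption on $D$. So for every $F\in\V(d,\kappa)$, we can sample
$\pi_F*\gamma_1$ to within $7\eta$ using $sm$ calls.

Let $X\sim\pi_V$, and let $Y_j=X+2^{-j/2}Z_j$ for $0\le j<\ell$, with
independent $Z_j\sim\gamma_1$. By Lemma~\ref{facts}(b), the law of
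$Y_{\ell-1}$ is within $\epsilon/2$ of $\pi_V$. We simulate
$Y_0,\ldots,Y_{\ell-1}$ in turn and return the last. We stop, with an
arbitrary output, if some $|Y_j|$ exceeds $R=\sqrt{8d\ell/\epsilon}$. Since
$\E|Y_j|^2\le2d$, this has probability at most $\epsilon/4$ for the exact
sequence.

Given $Y_0,\ldots,Y_{j-1}$, the vector $2^{j/2}X$ has potential
$$
F_j(z)=V(2^{-j/2}z)+\sum_{i<j}2^{i-1}\,|2^{-j/2}z-Y_i|^2 ,
$$
and $2^{j/2}Y_j$ has law $\pi_{F_j}*\gamma_1$. We have
$I\preceq\nabla^2F_j\preceq\kappa I$ and $|\nabla F_j(0)|\le2^{j/2}R$.
Accelerated gradient descent (Nesterov, 2004) therefore finds $\hat z$ with
$|\nabla F_j(\hat z)|\le\eta$ using at most $C\sqrt\kappa\,L$ gradients. Then
$$
F(z)=F_j(\hat z+z)-F_j(\hat z)-\nabla F_j(\hat z)\cdot z
$$
belongs to $\V(d,\kappa)$.

Let $g=\nabla F_j(\hat z)$. Along the potentials $F(z)+t\,g\cdot z$ for
$0\le t\le1$, the $t$-derivative of the density has $L^1$ norm at most $|g|$,
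by Brascamp--Lieb. So $\pi_F$, shifted by $\hat z$, is within $\eta$ of
$\pi_{F_j}$. Applying our sampler to $F$ thus simulates the conditional law of
$Y_j$ to within $8\eta$. Coupling the stages one after another, the total
error is at most $8\eta\ell+\epsilon/4+\epsilon/2=\epsilon$. The number of
calls is at most $\ell(sm+C\sqrt\kappa L)\le CL^2(m+\sqrt\kappa)$.

All of this tolerates inexact answers. The optimisation consists of boundedly
many Lipschitz steps in a bounded region, and we may aim for $\eta/2$ in place
of $\eta$. Once $F_j(\hat z)$ and $g$ are stored, each call for $F$ needs one
call for $V$. The resulting errors tend to zero with the tolerance of the
oracle for $V$, uniformly on bounded sets. With a density-only oracle, each of
the $C\sqrt\kappa L$ gradients per stage is obtained to any required accuracy
from $d+1$ calls, by finite differences. \qed

\section{Proof of Theorem \ref{stat}}

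Here the bump is placed on typical points which are far from the start. We
show that an algorithm with few calls cannot reach any such point. The use of
a random rotation to reduce adaptive calls to matrix polynomials follows Chewi
et al.\ (2024).

Fix $0<\delta<1/8$, and suppose that an algorithm makes
$m=\lfloor(\frac18-\delta)\log d/\log\log d\rfloor$ calls. (One which makes
fewer can make idle calls.) All limits below are as $d\to\infty$, uniformly
over algorithms. Let $n=2m+1$ and $N=d-1$.

Let $A$ be a uniformly rotated $N\times N$ symmetric matrix with eigenvalues
$\lambda_j=2+j/n$ for $0\le j\le n$, whose multiplicities $k_j$ differ by at
most one. Let $\Pi_j$ be its spectral projections, and put
$$
V_0(x,y)=x^2+\tfrac12\,y\cdot Ay .
$$
Run the algorithm on $V_0$ from $X_0=(x_0,Y_0)\sim\pi_{V_0}$, and let
$y^1,\ldots,y^m$ be the $y$-parts of its evaluation points. The $l$th answer
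is determined by the evaluation point and $Ay^l$.

Put $E_0={\rm span}(Y_0)$. For $l\ge1$, choose a unit vector
$u_l\perp E_{l-1}$, as a function of the past, with
$y^l\in E_{l-1}+{\rm span}(u_l)$. Then put
$E_l=E_{l-1}+{\rm span}(u_l,Ay^l)$. By induction, each evaluation point has
the form
\begin{equation}\label{krylov}
y=p(A)Y_0+\sqrt N\sum_{l=1}^mq_l(A)u_l ,
\end{equation}
with random polynomials $p,q_l$ of degree at most $m$. Let $\Gamma_j$ be the
Gram matrix of the $m+1$ vectors
$$
\sqrt{\lambda_j/k_j}\ \Pi_jY_0,\qquad
\sqrt{N/k_j}\ \Pi_ju_1,\quad\ldots,\quad\sqrt{N/k_j}\ \Pi_ju_m ,
$$
and let $\eta=(\log d)^3/\sqrt d$.

\begin{lemma}\label{gram}
With probability tending to one, $\|\Gamma_j-I\|\le\eta$ for all $j$.
\end{lemma}

\begin{proof}
Given the seed, $X_0$ and $Ay^1,\ldots,Ay^l$, the law of $A$ is invariant
under conjugation by orthogonal maps which fix $E_l$ pointwise. For $l=0$,
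this holds because that law has density proportional to
$\exp(-Y_0\cdot AY_0/2)$ with respect to the rotation-invariant one. For the
inductive step, the map $A\mapsto Ay^l$ is equivariant under the group fixing
$E_{l-1}$ and $u_l$. Conditioning on its value therefore preserves invariance
under the subgroup which also fixes that value.

Hence, in computing the law of $u_l\cdot\Pi_ju_l$, or of $u_l\cdot\Pi_jv$ for
$v\in\{Y_0,u_1,\ldots,u_{l-1}\}$, we may replace $u_l$ by a vector $\theta$
which, given $A$ and the past, is uniform on the unit sphere of
$E_{l-1}^\perp$. This space has dimension $N'\ge N-2m$. Writing $P$ for the
projection onto it, the usual moments of the uniform law give
$$
\E_\theta(\theta\cdot\Pi_jv)^2\le\frac{|\Pi_jv|^2}{N'},\qquad
\E_\theta[\theta\cdot\Pi_j\theta]=\frac{{\rm tr}(P\Pi_j)}{N'},\qquad
{\rm Var}_\theta(\theta\cdot\Pi_j\theta)\le\frac{2k_j}{N'^2},
$$
where $k_j-2m\le{\rm tr}(P\Pi_j)\le k_j$. Also $\lambda_j|\Pi_jY_0|^2$ is
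$\chi^2$ with $k_j$ degrees of freedom.

It follows that every entry of $\Gamma_j-I$ has second moment at most
$C/k_j\le Cn/d$. Summing over the entries and over $j$ gives
$Cn^4/d=o(\eta^2)$. Markov's inequality completes the proof.
\end{proof}

We measure how typical a point is by
$$
T(y)=\sum_{j=0}^nt_j(y)^2,\qquad
t_j(y)=\frac1\eta\Big(\frac{\lambda_j|\Pi_jy|^2}{k_j}-1\Big).
$$
Define $\Lambda$ by $3\eta(2e\Lambda)^n=1$. For large $d$ we have
$n\le(\frac14-\delta)\log d/\log\log d$, and hence
\begin{equation}\label{Lam}
\Lambda\ \ge\ (\log d)^{2+4\delta}\ \ge\ n^2(\log d)^{4\delta}.
\end{equation}

\begin{lemma}\label{near}
For large $d$, on the event of Lemma~\ref{gram}, every $y$ of the form
\eqref{krylov} with $T(y)\le2$ satisfies
$|y-\varsigma Y_0|^2\le25Nn^2/\Lambda$ for some sign $\varsigma=\pm1$.
\end{lemma}

\begin{proof}
Consider the vector polynomial
$Q(t)=(p(t^2),\,tq_1(t^2),\ldots,tq_m(t^2))$, which has degree at most $n$. By
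\eqref{krylov},
\begin{equation}\label{quad}
\lambda_j|\Pi_jy|^2/k_j=Q(\sqrt{\lambda_j})\cdot\Gamma_j\,Q(\sqrt{\lambda_j}).
\end{equation}
So the polynomial $H(\lambda)=p(\lambda)^2+\lambda\sum_lq_l(\lambda)^2-1$,
also of degree at most $n$, has $|H(\lambda_j)|\le3\eta$ for every $j$. Since
$\prod_{i\ne j}|\lambda_j-\lambda_i|=j!\,(n-j)!/n^n$, Lagrange interpolation
gives
$$
|H(\lambda)|\ \le\ 3\eta\,\frac{(2n)^n}{n!}\max(\lambda,3)^n\ \le\
\Big(\frac{\max(\lambda,3)}{\Lambda}\Big)^n,\qquad\lambda\ge0 .
$$
In particular $|p(0)^2-1|\le3/\Lambda$, and $|Q(t)|\le\sqrt2$ for
$|t|\le\sqrt\Lambda$.

Bernstein's inequality, applied to $v\cdot Q$ for unit vectors $v$, now gives
$$
|Q'(t)|\ \le\ \frac{\sqrt2\,n}{\sqrt{\Lambda-t^2}}\ \le\
\frac{2n}{\sqrt\Lambda},\qquad|t|\le\sqrt3 .
$$
Let $\varsigma$ be the sign of $p(0)$. Then
$|Q(\sqrt{\lambda_j})-(\varsigma,0,\ldots,0)|\le5n/\sqrt\Lambda$ for every
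$j$. Apply \eqref{quad} to $y-\varsigma Y_0$, use
$\|\Gamma_j\|\le2\le\lambda_j$, and sum over $j$.
\end{proof}

We now build the bump. Let $\psi:\IR\to[0,1]$ be smooth, equal to $0$ on
$[-2,2]$ and to $1$ outside $(-3,3)$. Let $w$ be a uniform unit vector in
$\IR^N$, independent of everything above. Put
$$
b(y)=\phi(T(y))\,\psi(w\cdot y),\qquad
V_1(x,y)=V_0(x,y)-a\sin(x)\,b(y).
$$
On $\{T\le2\}$, for large $d$, we have
$|\nabla t_j|\le C/(\eta\sqrt{k_j})\le1$ and
$\|\nabla^2t_j\|\le C/(\eta k_j)\le1$. The $t_j$ depend on orthogonal
subspaces, so $|\nabla T|$ and $\|\nabla^2T\|$ are at most $C$ there. Hence
$b$ has its first two derivatives bounded by an absolute constant. It also
vanishes near the origin. So $V_0,V_1\in\V(d,4)$, if $a>0$ is a small enough
absolute constant.

Fix $A$ and $w$, and write $\E_0$ for expectation under $\pi_{V_0}$. We have
$\E_0T=\sum_j2/(\eta^2k_j)\to0$, and $w\cdot y$ is centred normal with
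variance in $[\frac13,\frac12]$. Thus $\E_0b\ge c$ for large $d$. By symmetry
in $x$, we have $\pi_{V_0,1}(\sin)=0$, while
$$
\pi_{V_1,1}(\sin)=\frac{\E_0[\sin x\,\sinh(ab\sin x)]}{\E_0[e^{ab\sin x}]}
\ \ge\ ae^{-a}\,\E_0[\sin^2x]\,\E_0b\ \ge\ c_1
$$
for an absolute constant $c_1>0$.

Let $h_i(X_0)=\E[\sin\xi\mid X_0]$ when the algorithm is run on $V_i$. Since
$\pi_{V_0}\le e^{2a}\pi_{V_1}$, the assumed accuracy gives
$$
\E_0|h_0|\le\epsilon_0,\qquad
\E_0|h_1-\pi_{V_1,1}(\sin)|\le e^{2a}\epsilon_0 .
$$
Let $B$ be the event that the run on $V_0$ makes a call with $b>0$. Outside
$B$, the two runs with the same start and seed coincide. Therefore
$|h_0-h_1|\le2\,\Prob(B\mid X_0)$. The event $B'=\{|w\cdot Y_0|\le1\}$ has
probability at least $1/2$. Integrating the triangle inequality over $B'$, and
then averaging over $A$ and $w$, we obtain
\begin{equation}\label{final}
c_1/2\ \le\ (1+e^{2a})\,\epsilon_0+2\,\Prob(B\cap B').
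\end{equation}

On $B\cap B'$, some evaluation point has $T(y)\le2$ and
$|w\cdot(y-\varsigma Y_0)|>1$ for both signs $\varsigma$. Now $w$ is
independent of $A$ and of the run on $V_0$, and
$\Prob(|w\cdot v|>1)\le2\exp(-N/(2|v|^2))$ for each fixed $v$. So
Lemmas~\ref{gram} and~\ref{near}, together with \eqref{Lam}, give
$$
\Prob(B\cap B')\ \le\ o(1)+2m\exp\Big(-\frac{\Lambda}{50n^2}\Big)\ \to\ 0 .
$$
This contradicts \eqref{final} for large $d$, if we take
$\epsilon_0=c_1/(4+4e^{2a})$. Since $\epsilon_0$ does not depend on $\delta$,
Theorem~\ref{stat} follows. \qed

\section*{References}
\frenchspacing
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

C.~Andrieu, A.~Lee, S.~Power, and A.Q.~Wang (2024), Explicit convergence
bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles.
Ann. Appl. Prob. {\bf 34}, 4022--4071.

N.S.~Bakhvalov (1959), On the approximate calculation of multiple integrals.
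(In Russian.) English translation: J. Complexity {\bf 31} (2015), 502--516.

Z.~Bar-Yossef, T.S.~Jayram, R.~Kumar, and D.~Sivakumar (2004), An information
statistics approach to data stream and communication complexity. J. Comput.
Syst. Sci. {\bf 68}, 702--732.

R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman (2016),
Algorithmic stability for adaptive data analysis. 48th ACM Symposium on Theory
of Computing.

Y.~Chen, X.~Cheng, J.~Niles-Weed, and J.~Weare (2024), Convergence of
unadjusted Langevin in high dimensions: delocalization of bias.
arXiv:2408.13115.

S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan (2024), Query lower
bounds for log-concave sampling. J. ACM {\bf 71}. arXiv:2304.02599.

A.~El Alaoui, A.~Montanari, and M.~Sellke (2022), Sampling from the
Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic
localization. 63rd IEEE Symposium on Foundations of Computer Science.

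R.~Eldan (2013), Thin shell implies spectral gap up to polylog via a
stochastic localization scheme. Geom. Funct. Anal. {\bf 23}, 532--569.

M.R.~Jerrum, L.G.~Valiant, and V.V.~Vazirani (1986), Random generation of
combinatorial structures from a uniform distribution. Theor. Comput. Sci.
{\bf 43}, 169--188.

F.~McSherry and K.~Talwar (2007), Mechanism design via differential privacy.
48th IEEE Symposium on Foundations of Computer Science, 94--103.

Y.~Nesterov (2004), Introductory lectures on convex optimization. Kluwer,
Boston.

OpenAI (2026), Subpolynomial query complexity for well-conditioned log-concave
sampling. Preprint, available at github.com/openai/math.

G.O.~Roberts, A.~Gelman, and W.R.~Gilks (1997), Weak convergence and optimal
scaling of random walk Metropolis algorithms. Ann. Appl. Prob. {\bf 7},
110--120.

G.O.~Roberts and J.S.~Rosenthal (1998), Optimal scaling of discrete
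approximations to Langevin diffusions. J. Roy. Stat. Soc. B {\bf 60},
255--268.

G.O.~Roberts and J.S.~Rosenthal (2016), Complexity bounds for Markov chain
Monte Carlo algorithms via diffusion limits. J. Appl. Prob. {\bf 53},
410--420. (Preprint, 2014.)

K.~Wu, S.~Schmidler, and Y.~Chen (2022), Minimax mixing time of the
Metropolis-adjusted Langevin algorithm for log-concave sampling. J. Mach.
Learn. Res. {\bf 23}.

A.C.~Yao (1977), Probabilistic computations: toward a unified measure of
complexity. 18th IEEE Symposium on Foundations of Computer Science, 222--227.

H.~Zhou and T.~Suzuki (2026), Towards the query complexity of sampling under
strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

\end{document}
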